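# Multi-phase Optimization Dynamics of ReLU Networks on Arbitrary Data: Every Trajectory Follows a Max-Margin Polygon

Claude

*Autonomous unpublished manuscript*

## Abstract

The training of a ReLU network passes through distinct phases, but outside the lazy regime these phases have been described only for special datasets. We give a description that holds for every dataset. Consider a two-layer ReLU network whose hidden layer is trained by Gradient Flow on a weighted exponential loss. We prove that every trajectory, up to any time $T$, consists of at most $N$ phases, where $N$ does not depend on $T$, the initialization or the weights of the examples. In each phase the parameters either pause or move at a logarithmic rate along the solution of a max-margin problem, with an error of order $\log\log T$.

We derive three consequences. Every trajectory satisfies $\theta(t)=v\log t+O(\log\log t)$, whether or not it fits the data, and this error is optimal. Under long-tailed example frequencies, training that does not stall follows a polygonal sweeping process whose corners are the exponents of the transition times. For positively correlated data with one rare example, we compute the whole trajectory from random initialization by a finite sequence of quadratic programs.

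## 1 Introduction

Beyond the lazy regime, a neural network is trained in stages. Neurons condense, the accuracy stays on a plateau, activation patterns switch off and on, and the parameters finally settle in one direction. General theorems cover only the last stage: once the loss is small enough, a homogeneous network converges in direction to a KKT point of a max-margin problem [4, 5]. Results that begin at initialization need strong geometric assumptions, such as orthogonal, orthogonally separable or symmetric data [6–10].

Wang and Ma [1] showed how much can happen in between. They trained a two-layer ReLU network on two inputs at a small angle $\Delta$, one of them $p$ times as frequent as the other, and found four phases. The time scales in their analysis are
$$
p^{1/(1+\cos\Delta)},\qquad p,\qquad p^{1/(1-\alpha\cos\Delta)},
$$
where $\alpha$ is the ratio of surviving negative neurons to surviving positive neurons. Their proof reduces the dynamics to planar differential equations, which is possible because there are two inputs. It leaves the general questions open. Does training on an arbitrary dataset decompose into boundedly many phases? What does the network do within a phase? Where do such exponents come from?

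**In this work**, we answer these questions for the network and the loss of [1]. Our main theorem makes no assumption on the data, the width, the initialization or the example frequencies. It divides $[0,T]$ into a **bounded number of phases**, on each of which
$$
\theta(t)=\Theta_{j-1}+v_j\log\bigl(1+e^{-\lambda_j}(t-t_{j-1})\bigr)+O(\log\log T).
$$
The velocities $v_j$ belong to a finite set. Each nonzero $v_j$ is the **max-margin solution for the examples that currently drive training**. We then identify the **final phase** on all data, reduce the **exponents of the transition times** to piecewise linear geometry, and solve a family of datasets that contains the one in [1].

## 2 Other Related Works

For linear models, Soudry et al. [2] proved the expansion $v\log t+O(\log\log t)$ on separable data. Ji and Telgarsky [3] identified the limiting direction on nonseparable data. For homogeneous networks, the results of [4, 5] assume that the data have already been fitted. Theorem 4.2 establishes the linear-model expansion for our nonconvex model without that assumption.

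Whole-trajectory analyses of ReLU and Leaky ReLU networks include [1, 6–10]. For diagonal linear networks, vanishing initialization leads to finite algorithms that describe the successive saddles [11, 12]. A related framework for two-layer networks is proposed in [13]. The effect of class imbalance on training dynamics is studied in [14, 15].

Our proof borrows ideas from outside learning theory. Sweeping processes are due to Moreau [16]. We use Hoffman's error bound [17] to turn approximate polygons into exact ones. Controlling the direction of a gradient curve by a function value divided by a power of the radius is an idea from the proof of Thom's gradient conjecture [18]. An induction over the walls near a trajectory is in the spirit of the analysis of convex polyhedral flows in [19]. Our theorem also has an analogue in linear programming, where the central path has few turns [20] and a piecewise linear logarithmic limit [21].

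## 3 Preliminaries

**Basic Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\partial^\circ$ for the Clarke subdifferential.

### 3.1 Weighted Classification with Two-layer ReLU Networks

The data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, are arbitrary. The network is
$$
f(x;\theta)=\sum_{k=1}^m a_k\sigma(\langle b_k,x\rangle),\qquad \sigma(z)=\max\{z,\epsilon z\},\qquad 0\le\epsilon<1 .
$$
The case $\epsilon=0$ is ReLU. As in [1], the numbers $a_k\ne0$ are fixed and $\theta=(b_1,\dots,b_m)$ is trained. The margin of example $i$ is $q_i(\theta)=y_if(x_i;\theta)$, and
$$
\partial^\circ q_i(\theta)=\bigl\{(y_ia_k\gamma_{ki}x_i)_{k\in[m]}:\ \gamma_{ki}\in\partial^\circ\sigma(\langle b_k,x_i\rangle)\bigr\}.
$$
We call the $\gamma_{ki}$ *gates*. Every $g\in\partial^\circ q_i(\theta)$ satisfies $\langle g,\theta\rangle=q_i(\theta)$.

Example $i$ has a weight $\pi_i>0$, such as its frequency. Its *offset* is $c_i=\log(1/\pi_i)$ and its *adjusted margin* is $h_i=c_i+q_i$. The loss is
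$$
\mathcal L(\theta)=\sum_{i=1}^n\pi_ie^{-q_i(\theta)}=\sum_{i=1}^n\mathcal L_i(\theta),\qquad \mathcal L_i=e^{-h_i}.
$$

### 3.2 Gradient Flow

A *trajectory* of Gradient Flow (GF) is a locally absolutely continuous curve such that
$$
\dot\theta(t)\in\sum_{i=1}^n\mathcal L_i(\theta(t))\,\partial^\circ q_i(\theta(t))\qquad\text{for almost every }t\ge0. \tag{1}
$$
This includes all solutions of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$. Trajectories need not be unique, and Theorems 4.1–4.3 do not require a rule for choosing among them.

### 3.3 Max-Margin Polygons

**Definition 3.1.** Fix offsets $c\in\mathbb R^n$. A nondegenerate segment $\Theta(\eta)=\Theta(0)+\eta v$, $0\le\eta\le\eta_1$, is a *max-margin segment* with velocity $v$ and level $\lambda$ if there are disjoint sets $A\neq\emptyset$ and $B$ in $[n]$, numbers $\mu_i\ge0$ and vectors $g_i$ such that the following hold for all $\eta$.

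- **(i)** For $i\in A$, $h_i(\Theta(\eta))=\lambda+\eta$. For $i\in B$, $h_i(\Theta(\eta))$ is constant and at most $\lambda$. For all other $i$, $h_i(\Theta(\eta))\ge\lambda+\eta$.
- **(ii)** $v=\sum_{i\in A\cup B}\mu_ig_i$, with $g_i\in\partial^\circ q_i(\Theta(\eta))$.

A *max-margin polygon* is a chain $\Theta_0,\dots,\Theta_J$ whose nondegenerate sides are max-margin segments. A side with $\Theta_j=\Theta_{j-1}$ is a *pause*, and we give it velocity $0$ and level $0$.

We say that the examples in $A$ *drive* the segment and that those in $B$ are *stalled*. By (i), $\langle g_i,v\rangle=1$ on $A$ and $\langle g_i,v\rangle=0$ on $B$. Condition (ii) therefore says that $v$ is the solution of
$$
\min\ \tfrac12\|v\|^2\quad\text{s.t.}\quad\langle g_i,v\rangle\ge1\ \ (i\in A),\qquad\langle g_i,v\rangle\ge0\ \ (i\in B).
$$

## 4 Characterization of the Multi-phase Dynamics

### 4.1 A Brief Overview

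Take one ReLU neuron with $a_1=1$, the standard basis vectors as positive examples, and a positive initialization. The $i$-th coordinate of $\theta(t)$ is $\log(e^{\theta_i(0)}+\pi_it)$. In logarithmic time this curve is close to a polygon, with a corner whenever a rarer example starts to matter.

In general the examples interact, neurons slide along activation boundaries, and an example may be abandoned and later recovered. The polygonal shape survives all of this. A single phase is easy to describe, and the main work is to show that the trajectory cannot keep alternating between phases.

### 4.2 The Whole Trajectory: Boundedly Many Phases

**Theorem 4.1 (Polygon Theorem).** There are constants $N,C$ and a finite set $\mathcal V$, depending only on the data, the $a_k$ and $\epsilon$, with the following property. Take any weights, any GF trajectory and any $T>0$, and put
$$
\delta_T=\log\log\bigl(16+T\mathcal L(\theta(0))\bigr).
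$$
Then there are times $0=t_0\le\dots\le t_J=T$ with $J\le N$, offsets $c'$ with $\|c'-c\|\le C\delta_T$, and a max-margin polygon $\Theta_0,\dots,\Theta_J$ for $c'$, with velocities $v_j\in\mathcal V\cup\{0\}$ and levels $\lambda_j$, such that:

**(S1)** $\|\theta(t_j)-\Theta_j\|\le C\delta_T$ for every $j$, and for $t\in[t_{j-1},t_j]$,
$$
\bigl\|\theta(t)-\Theta_{j-1}-v_j\log\bigl(1+e^{-\lambda_j}(t-t_{j-1})\bigr)\bigr\|\le C\delta_T .
$$

**(S2)** During each phase, each preactivation $\langle b_k(t),x_i\rangle$ either keeps a strict sign or stays within $C\delta_T$ of zero.

**(S3)** $\|\theta(T)-\theta(0)\|\le C\log\bigl(2+T\mathcal L(\theta(0))\bigr)$.

**Uniformity.** The weights and the initialization determine where the corners lie and which sides occur. They do not affect $N$, $C$ or $\mathcal V$. The sides can have length of order $\log T$, which is exponentially larger than the error.

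**Slow and sudden phases.** If $e^{\lambda_j}$ is comparable to $t_{j-1}$, the motion is linear in $\log t$. If $e^{\lambda_j}\ll t_{j-1}$, the phase appears as a jump in logarithmic time. This is the case when a long-stalled example starts to improve.

The proof is in Appendices A and B.

### 4.3 The Final Phase

**Theorem 4.2 (Final Phase).** For any data, weights and initialization, every GF trajectory is either bounded or satisfies
$$
\theta(t)=v\log t+O(\log\log t)\qquad(t\to\infty)
$$
for some nonzero $v\in\mathcal V$. In the second case, let $B=\{i:q_i(v)=0\}$. Then $v$ is a KKT point of
$$
\min\ \tfrac12\|v\|^2\quad\text{s.t.}\quad q_i(v)\ge1\ \ (i\notin B),\qquad q_i(v)\ge0\ \ (i\in B).
$$

**Directional convergence with a rate.** Every unbounded trajectory converges in direction at rate $O(\log\log t/\log t)$, even if it never fits the data. The implied constant may depend on the trajectory.

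**The error is optimal.** The degenerate behavior found in [2] also occurs here. Take $m=1$, $a_1=1$, positive examples $(1,0)$ and $(1,1)$ of weight one, and $\theta(0)=(1,0)$. The two coordinates satisfy $\theta_1=e^{\theta_2}+\theta_2$ and $\theta_1=\log t+O(1)$. Hence $\theta_2=\log\log t+o(1)$.

The proof is in Appendix C.

### 4.4 Long-tailed Data: Exponents of the Transition Times

Suppose that $\pi_i$ has order $p^{-\nu_i}$, where $\min_i\nu_i=0$ and $p$ is large. The associated *sweeping process* asks for a curve with $Y(0)=0$ and
$$
\nu_i+q_i(Y(\tau))\ge\tau\quad(i\in[n]),\qquad
\dot Y(\tau)\in\sum_{i:\ \nu_i+q_i(Y(\tau))=\tau}\mathbb R_{\ge0}\,\partial^\circ q_i(Y(\tau))\quad\text{a.e.} \tag{2}
$$

**Theorem 4.3 (Power Laws).** Fix $\nu$ and numbers $K,\tau_*\ge1$. There are $p_0$ and $C$ such that the following holds for $p\ge p_0$. Suppose that
$$
|c_i-\nu_i\log p|\le K,\qquad\|\theta(0)\|\le K,\qquad\mathcal L(\theta(t))\le K/t\quad\text{for all }t>0.
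$$
Then (2) has a polygonal solution $Y$ on $[0,\tau_*]$, with at most $N$ sides, such that
$$
\|\theta(p^\tau)-(\log p)\,Y(\tau)\|\le C\log\log p\qquad(0\le\tau\le\tau_*).
$$

The assumption on the loss says that training does not stall. On linearly separable data it always holds for Leaky ReLU, and it holds for ReLU if every example always activates some neuron (Lemma D.1).

**Corners are exponents.** A corner of $Y$ at $\tau_j$ is a transition at time $p^{\tau_j}(\log p)^{O(1)}$. If (2) has several solutions, the one that is followed may depend on the trajectory. We next treat a family in which it can be identified.

### 4.5 A Complete Solution from Random Initialization

**Assumption 4.4.** The activation is ReLU. The inputs are unit vectors with $\varrho:=\min_{i,j}\langle x_i,x_j\rangle>0$, and the data are strictly separable by a hyperplane through the origin. For $i<n$, $y_i=1$ and $\pi_i=1$. The last example, written $x_-$, has label $-1$ and weight $1/p$.

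We initialize as in [1]. Half of the $a_k$ equal $a=\kappa_2/\sqrt m$ and half equal $-a$. The $b_k(0)$ are independent and uniform on the sphere of radius $\kappa_1/\sqrt m$, and we require $\kappa_1\kappa_2\le\varrho/(30n)$. A negative neuron with $\langle b_k,x_-\rangle=0$ is given the gate $0$ on $x_-$, so that dead neurons stay dead.

Let $\mathcal K_+$ be the set of positive neurons that are initially active on some positive example. Let $\mathcal K_-$ be the set of negative neurons that are active on $x_-$ at all times. Put $m_\pm=|\mathcal K_\pm|$ and $\alpha=m_-/m_+$.

Consider the following $2n$ linear constraints on $(w_+,w_-)\in\mathbb R^{2d}$:
$$
\begin{aligned}
\langle w_+,x_i\rangle&\ge\tau,&\langle w_+-w_-,x_i\rangle&\ge\tau\qquad(i<n),\\
\langle w_-,x_-\rangle&\ge\tau-1,&\langle w_--w_+,x_-\rangle&\ge\tau-1 .
\end{aligned}\tag{3}
$$
Define a polygon $(w_+(\tau),w_-(\tau))$ as follows. Start from $0$ at $\tau=0$. Choose the velocity that minimizes $\|\dot w_+\|^2+\|\dot w_-\|^2/\alpha$, subject to the left side of every tight constraint growing at rate at least $1$. Keep this velocity until another constraint becomes tight, and repeat.

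**Theorem 4.5 (Explicit Dynamics).** Under Assumption 4.4, the following hold for all sufficiently large $p$, almost every initialization, and every trajectory whose loss tends to zero. The implied constants depend only on the data, $m$, $\kappa_1$ and $\kappa_2$.

**(S1)** The polygon has finitely many sides. Neurons outside $\mathcal K_+\cup\mathcal K_-$ stay bounded. For $k\in\mathcal K_\pm$ and **all** $t\ge1$,
$$
b_k(t)=\frac{\log p}{a\,m_\pm}\;w_\pm\!\Bigl(\frac{\log t}{\log p}\Bigr)+O\bigl(\log\log(p+t)\bigr).
$$

**(S2)** Let $\hat w$ be the shortest vector with $\langle\hat w,x_i\rangle\ge1$ for all $i<n$. For all $t\ge1$, the margin of the rare example is
$$
q_n(\theta(t))=\max\bigl\{-\langle\hat w,x_-\rangle\log t,\ \log(t/p)\bigr\}+O\bigl(\log\log(p+t)\bigr).
$$

Moreover, if $\max_{i<n}\langle x_i,x_-\rangle^2\le\min_{i,j<n}\langle x_i,x_j\rangle$, then the loss tends to zero with probability at least $1-2e^{-\Omega(m)}$.

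**A universal plateau.** The margin of the rare example decreases until about time $p^{1/(1+\langle\hat w,x_-\rangle)}$ and returns to zero at time $p(\log p)^{O(1)}$. The first exponent depends on the geometry of the majority class, while the second does not.

The proof is in Appendix E.

## 5 Discussion and Comparison

**Comparison with Wang and Ma [1].** Take one positive input $x_+$. Put $\chi=\langle x_+,x_-\rangle=\cos\Delta$ and $\mu=1/((1+\alpha)(1-\chi))$. Solving the quadratic programs for (3) gives Table 1.

*Table 1. The polygon for two inputs. The second side never ends if $\alpha\chi\ge1$.*

| Range of $\tau$ | $\dot w_+$ | $\dot w_-$ |
|---|---|---|
| $0$ to $\frac1{1+\chi}$ | $x_+$ | $0$ |
| $\frac1{1+\chi}$ to $\frac1{1-\alpha\chi}$ | $(1+\chi\mu)x_+-\mu x_-$ | $\alpha\mu(x_--\chi x_+)$ |
| afterwards, if $\alpha<\chi$ | $\mu(x_+-\chi x_-)$ | $\alpha\mu\bigl((1+\frac{1-\chi}{\alpha})x_--x_+\bigr)$ |
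| afterwards, if $\chi\le\alpha<1/\chi$ | $\frac{x_+-\chi x_-}{1-\chi^2}$ | $\frac{x_--\chi x_+}{1-\chi^2}$ |

On the second side, $\langle w_+,x_-\rangle$ starts at $\chi/(1+\chi)$ and has slope $(\alpha\chi-1)/(1+\alpha)$. It reaches zero at $\tau=1/(1-\alpha\chi)$, which is the deactivation exponent of [1]. The third row is their final direction. The table also shows when their behaviors occur at this scale: deactivation requires $\alpha<1/\cos\Delta$, and reactivation requires $\alpha<\cos\Delta$.

**Resolution.** On their dataset, the analysis of [1] is finer than ours. It tracks the dependence on $\Delta$ and resolves the initial condensation and the short third phase, which shrink to vertices of our polygon. In general, Theorem 4.1 does not resolve motion smaller than its error term. It is informative for long horizons, unequal frequencies or large initializations. Its constants are not explicit and may grow quickly with $n$ and $m$.

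**Selection.** On arbitrary data, the theorem describes the form of every trajectory without selecting one polygon or bounding the duration of pauses. Some such freedom is unavoidable: for ReLU, a solution of (1) can wait at $\theta=0$ for any length of time and then leave.

## 6 Conclusion and Future Work

For two-layer ReLU networks with a trained hidden layer and exponential loss, every dataset leads to boundedly many phases, and each moving phase solves a max-margin problem. Our proof uses that the margins are piecewise linear in the parameters. When several layers are trained the sides become curved, and a corresponding theorem would require new ideas. It would also be useful to find explicit bounds on $N$ and to treat the logistic loss at negative margins.

---

# Appendix

## A Proof Preparation

In Appendices A and B, constants depend only on the data, the $a_k$ and $\epsilon$, unless a subscript shows a further dependence. They never depend on the offsets or on the trajectory.

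**Pieces and walls.** A *piece* is one of the $n2^m$ affine functions
$$
\ell(\theta)=c_i+y_i\sum_ka_k\gamma_k\langle b_k,x_i\rangle,\qquad i\in[n],\quad\gamma\in\{\epsilon,1\}^m .
$$
A *wall* is the difference of two pieces. Pieces and walls are linear in $(c,\theta)$, and their gradients in $\theta$ do not depend on $c$. Every preactivation is a fixed nonzero multiple of a wall.

Let $\varphi_1\le\dots\le\varphi_n$ be the sorted values of $h_1,\dots,h_n$. We call the $h_i$ and $\varphi_r$ *selections*. Each selection is built from the pieces by maxima and minima, through a formula that does not depend on $c$. A piece *realizes* a selection at $\theta$ if their values agree there. Every element of $\partial^\circ q_i(\theta)$ is a convex combination of gradients of pieces that realize $h_i$ at $\theta$.

Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. So for almost every $t$ we have $\frac{d}{dt}h_i(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $g\in\partial^\circ q_i(\theta(t))$. Consequently,
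$$
\tfrac{d}{dt}\mathcal L(\theta(t))=-\|\dot\theta(t)\|^2 . \tag{4}
$$

**Regular intervals.** Fix an arc of a trajectory and a number $\delta\ge\delta_0$ such that the arc has diameter at most $e^\delta$. The constant $\delta_0\ge1$ is chosen in Lemma A.2. Let $I$ be a compact time interval within the arc.

A wall $\omega$ is *far* on $I$ if $|\omega(\theta(t))|\ge\delta$ for all $t\in I$, and it is *near* otherwise. The interval $I$ is *$K$-regular* if every near wall satisfies $|\omega(\theta(t))|\le K\delta$ for all $t\in I$. Subintervals of a $K$-regular interval are $K$-regular. Let $G_I$ be the graph whose vertices are the pieces and whose edges are the near walls.

**Lemma A.1 (One component).** For any $I$ and any selection, the pieces that realize the selection at some time in $I$ lie in a single component of $G_I$.

*Proof.* For each component, consider the times at which one of its pieces realizes the selection. These sets are closed and cover $I$. They are disjoint, because a wall that vanishes at some time is near. Since $I$ is connected, only one of them is nonempty. ∎

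Now let $I=[t_0,t_1]$ be $K$-regular. Let $W$ be the orthogonal complement of the gradients of the near walls, and let $\Pi_W$ be the projection onto $W$. Pieces in one component of $G_I$ have the same projected gradient and differ by $O_K(\delta)$ on $I$. Let $u_i$ be the projected gradient of the component that realizes $h_i$.

If all $u_i$ vanish, put $u=0$ and $s\equiv0$. Otherwise let $i_*$ minimize $h_i(\theta(t_0))$ among the $i$ with $u_i\ne0$, and define:

- $u=u_{i_*}$;
- $A$, the set of $i$ such that $h_i$ and $h_{i_*}$ have the same component;
- $B$, the set of $i\notin A$ with $h_i(\theta(t_0))<h_{i_*}(\theta(t_0))$;
- $s(t)=\int_{t_0}^t\sum_{i\in A}\mathcal L_i(\theta(t'))\,dt'$;
- $\mathcal C$, the convex cone generated by all $\partial^\circ q_i(\theta(t))$ with $i\in A\cup B$ and $t\in I$.

The *index* of $I$ is $|B|+1$. It is the first $r$ for which the component of $\varphi_r$ has a nonzero projected gradient, and that gradient is $u$. There are finitely many possibilities for $W$, $u$ and the polyhedral cone $\mathcal C$. We let $\mathcal V$ be the set of all possible vectors $u/\|u\|^2$ with $u\ne0$. We call $I$ *idle* if $u=0$ or $u\notin\mathcal C$.

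**Lemma A.2 (Dynamics on a regular interval).** For $t\in I$:

**(S1)** $\theta(t)=\theta(t_0)+s(t)u+O_K(\delta)$.

**(S2)** If $u\ne0$, then $\|u\|^2s(t)=\log\bigl(1+e^{-h_{i_*}(\theta(t_0))}(t-t_0)\bigr)+O_K(\delta)$.

**(S3)** If $I$ is idle, then $s(t_1)=O_K(\delta)$.

*Proof.* The near walls vary by $O_K(\delta)$, so the component of $\theta(t)-\theta(t_0)$ orthogonal to $W$ is $O_K(\delta)$. By (1), $\Pi_W\dot\theta=\sum_i\mathcal L_iu_i$. This settles the case $u=0$.

Let $u\ne0$. We have $u_i=u$ on $A$ and $u_i=0$ on $B$. For any other $i$, the selections $h_i$ and $h_{i_*}$ have different components, so $h_i\ge h_{i_*}+\delta$ throughout $I$. Hence
$$
\Pi_W\dot\theta=\dot s\,\bigl(u+O(e^{-\delta})\bigr).
$$
Choose $\delta_0$, independently of $K$, so that this implies $\langle\dot\theta,u\rangle\ge\dot s\|u\|^2/2$. The diameter bound gives $s=O(e^\delta)$, and (S1) follows by integration.

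For $i\in A$, the function $h_i$ is within $O_K(\delta)$ of a piece that realizes $h_{i_*}$ at $t_0$. By (S1),
$$
h_i(\theta(t))=h_{i_*}(\theta(t_0))+\|u\|^2s(t)+O_K(\delta).
$$
Thus $\frac{d}{dt}e^{\|u\|^2s}=e^{-h_{i_*}(\theta(t_0))+O_K(\delta)}$. Integrating gives (S2), because $x\mapsto\log(1+e^x)$ is 1-Lipschit.

Finally, $\operatorname{dist}(\dot\theta,\mathcal C)=O(e^{-\delta}\dot s)$. Integrating and using (S1) gives $s(t_1)\operatorname{dist}(u,\mathcal C)=O_K(\delta)$. There are finitely many pairs $(u,\mathcal C)$, so (S3) follows. ∎

We use Hoffman's bound [17] in this form: for every matrix $Q$ there is a constant $C_Q$ such that $\operatorname{dist}(x,\{y:Qy\le0\})\le C_Q\|(Qx)_+\|$ for all $x$.

**Lemma A.3 (Rounding).** Let $I_j=[t_{j-1},t_j]$, $j\in[J]$, be consecutive $K$-regular intervals. Denote their vectors $u$ by $u^j$ and their final values of $s$ by $s_j$. There are $c'$, $\Theta_j$ and $s'_j\ge0$, within $O_{J,K}(\delta)$ of $c$, $\theta(t_j)$ and $s_j$, with the following properties. On the polygon, all functions are evaluated with the offsets $c'$.

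**(S1)** $\Theta_j-\Theta_{j-1}=s'_ju^j$, and $s'_j=0$ if $I_j$ is idle. Side $j$ and $\theta(I_j)$ are within Hausdorff distance $O_{J,K}(\delta)$.

**(S2)** Every near wall of $I_j$ vanishes on side $j$. A piece that realizes a selection at some time in $I_j$ realizes it on all of side $j$.

**(S3)** The polygon is a max-margin polygon for $c'$. Its nondegenerate sides have velocities $u^j/\|u^j\|^2$. Each $g_i$ is a convex combination of elements of the sets $\partial^\circ q_i(\theta(t))$, $t\in I_j$.

We may also impose homogeneous linear constraints from any fixed finite list, provided that the true values violate them by $O(\delta)$. The constants then depend on this list and on the violation bound.

*Proof.* Consider the following conditions on the unknowns $(c',\Theta_j,s'_j)$:

- $s'_j\ge0$, together with the equations in (S1);
- every near wall of $I_j$ vanishes at $\Theta_{j-1}$ and $\Theta_j$;
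- at these two points, every far wall of $I_j$ has the sign it has on $I_j$, or is zero.

This is one of finitely many homogeneous linear systems. By Lemma A.2, the true values violate it by $O_{J,K}(\delta)$. Hoffman's bound gives a nearby exact solution, also in the presence of further constraints. Statement (S1) now follows from Lemma A.2(S1).

If two pieces satisfy $\ell\le\tilde\ell$ at some time in $I_j$, then they do so on all of side $j$. Selections are built by maxima and minima, so (S2) follows.

By (S2), on side $j$ the $h_i$ with $i\in A$ coincide and have slope $\|u^j\|^2$ along $u^j$. Those with $i\in B$ are constant and not larger, and the remaining ones are not smaller. This is Definition 3.1(i).

Each preactivation either vanishes on side $j$, or has a strict sign on $I_j$ and weakly the same sign on the side. Hence $\partial^\circ q_i(\theta(t))\subset\partial^\circ q_i(\Theta)$ for $t\in I_j$ and $\Theta$ on the side. On a nondegenerate side, $u^j\in\mathcal C$. This gives Definition 3.1(ii) and proves (S3). ∎

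We parametrize side $j$ of a rounded polygon so that $\dot\Theta=u^j$, and give it the index of $I_j$. On a side of index $r$, the functions $\varphi_1,\dots,\varphi_{r-1}$ are constant and $\varphi_r$ is strictly increasing.

## B Proof of the Polygon Theorem

We first show that a rounded polygon cannot wind many times around a family of walls. The essential point is that the bound does not depend on the number of sides.

Let $\mathcal H$ be a nonempty set of walls, and let $I$ be an interval on which every wall outside $\mathcal H$ is far. Suppose that $I$ has been split into regular intervals and rounded. Let $E$ be the span of the gradients of the walls in $\mathcal H$, and put
$$
M(\Theta)=\max_{\omega\in\mathcal H}|\omega(\Theta)|,
$$
using the rounded offsets. Choose a minimizer $o\in E$ of $M$, and define
$$
M_0=M(o),\qquad z=\Pi_E\Theta-o,\qquad\rho=\sqrt{\|z\|^2+M_0^2}.
$$
We have $M_0\le M(\Theta)$ and $\|z\|\le C\max_{\omega\in\mathcal H}|\omega(\Theta)-\omega(o)|$. Hence
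$$
\rho/C\le M(\Theta)\le C\rho . \tag{5}
$$

**Lemma B.1 (Length and turning).** The following hold with a constant $C$ that does not depend on $J$ or $K$.

**(S1)** Between any two points of the polygon, the curve $z$ has length at most $C$ times the sum of the values of $\rho$ at these points.

**(S2)** Suppose that $M>0$ on the polygon. There are at most $C$ non-overlapping arcs on each of which some ratio $|\omega|/M$, $\omega\in\mathcal H$, changes by at least $1/4$.

*Proof.*

*Step I. Potentials in $E$.* Let $\ell_{j,r}$ realize $\varphi_r$ at some time in $I_j$. By Lemma A.1 applied to $I$, for fixed $r$ these pieces are linked by chains of walls from $\mathcal H$. Such a chain needs fewer than $n2^m$ links. So $e_r=\Pi_{E^\perp}\nabla\ell_{j,r}$ does not depend on $j$, and $\ell_{j,r}(o)-\ell_{1,r}(o)=O(M_0)$. Define the continuous function
$$
\psi_r(\Theta)=\varphi_r(\Theta)-\langle e_r,\Theta\rangle-\ell_{1,r}(o).
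$$
On side $j$ it equals $\langle\nabla\ell_{j,r},z\rangle$ plus a constant of size $O(M_0)$. In particular, $|\psi_r|\le C\rho$.

Consider a side of index $r$, and put $\xi=\dot z=\Pi_Eu^j$. Its near walls belong to $\mathcal H$, so $E^\perp\subset W$ and $\xi\in W$. Therefore
$$
\dot\psi_{r'}=0\ \ (r'<r),\qquad\dot\psi_r=\|\xi\|^2,\qquad|\dot\psi_{r'}|\le C\|\xi\|\ \ (r'>r). \tag{6}
$$
The vector $\nabla\ell_{j,r}-u^j$ is a bounded linear combination of gradients of near walls. Each near wall $\omega$ vanishes on the side, so $\langle\nabla\omega,z\rangle=-\omega(o)=O(M_0)$. It follows that on this side
$$
\psi_r=\langle\xi,z\rangle+O(M_0). \tag{7}
$$
The vectors $\xi$ come from a fixed finite set, so either $\xi=0$ or $1/C\le\|\xi\|\le C$.

*Step II. Proof of (S1).* Let $L_r$ be the length of $z$ on the sides of index $r$ between the two points. By (6), the increment of $\psi_r$ is at least
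$$
L_r/C-C\sum_{r'<r}L_{r'}.
$$
Since $|\psi_r|\le C\rho$, induction on $r$ gives the required bound for each $L_r$.

*Step III. Blocks of constant index.* Ignore degenerate sides. On a side of index greater than $r$, the function $\varphi_r$ equals a piece that is constant on the affine subspace where the near walls vanish. This value is determined by the piece and the set of near walls. So it belongs to a set of at most $C$ numbers.

Along a run of consecutive sides of index at least $r$, the function $\varphi_r$ is nondecreasing, and it strictly increases on the sides of index $r$. Such a run therefore contains at most $C$ maximal runs of index at least $r+1$. By induction on $r$, the polygon consists of a bounded number of blocks, each of constant index. It suffices to prove (S2) within one block.

*Step IV. Turning within a block.* Write $\psi=\psi_r$, where $r$ is the index of the block. Omit the sides with $\xi=0$, on which $z$ and $\psi$ are constant. Put
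$$
Z=\frac{(z,M_0)}{\rho},\qquad\beta=\Bigl(\|\xi\|^2-\frac{\langle\xi,z\rangle^2}{\rho^2}\Bigr)^{1/2}.
$$
The point $Z$ lies on the unit sphere of $E\times\mathbb R$, and $\|\dot Z\|=\beta/\rho$. By (6) and (7),
$$
\frac{d}{ds}\frac{\psi}{\rho}=\frac{\|\xi\|^2}{\rho}-\frac{\psi\,\langle\xi,z\rangle}{\rho^3}=\frac{\beta^2}{\rho}+O\Bigl(\frac{M_0}{\rho^2}\Bigr). \tag{8}
$$
By (S1), the set of parameters at which $\rho\le x$ has measure at most $Cx$. Since $\rho\ge M_0$, a sum over dyadic ranges of $\rho$ gives $\int M_0\rho^{-2}\,ds\le C$. As $|\psi|\le C\rho$, integrating (8) yields $\int\beta\|\dot Z\|\,ds\le C$.

Let $S$ be the finite set of all possible points $\pm(\xi,0)/\|\xi\|$. The number $\beta$ is $\|\xi\|$ times the sine of the angle between $Z$ and $(\xi,0)$. Hence
$$
\int\operatorname{dist}(Z,S)\,\|\dot Z\|\,ds\le C. \tag{9}
$$

Suppose that $Z$ moves from a point $Z_0$ to distance $\varepsilon$ from it. Then $\|Z-Z_0\|$ takes every value in $[0,\varepsilon]$. The values within $\varepsilon/(4|S|)$ of one of the numbers $\|Z'-Z_0\|$, $Z'\in S$, have measure at most $\varepsilon/2$. At every other value, $\operatorname{dist}(Z,S)\ge\varepsilon/(4|S|)$. Such an arc thus contributes at least $\varepsilon^2/(8|S|)$ to (9).

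Finally, for $\omega\in\mathcal H$,
$$
\omega(\Theta)/\rho=\bigl\langle(\nabla\omega,\ \omega(o)/M_0),\,Z\bigr\rangle,
$$
with $0/0=0$. The coefficients are bounded, so by (5) each ratio $|\omega|/M$ is a $C$-Lipschitz function of $Z$. A change of $1/4$ forces $Z$ to move by a fixed amount, and (9) proves (S2). ∎

**Proposition B.2 (Boundedly many regular intervals).** There are constants $K$ and $N$ such that, for $\delta\ge\delta_0$, every compact arc of diameter at most $e^\delta$ splits into at most $N$ intervals that are $K$-regular.

*Proof.* We prove the following by induction on $H$. If all walls outside a set $\mathcal H$ of size $H$ are far on $I$, then $I$ splits into at most $N_H$ intervals that are $K_H$-regular. The case $H=0$ is immediate, and the set of all walls gives the proposition.

Let $H\ge1$, and write $M(t)=\max_{\omega\in\mathcal H}|\omega(\theta(t))|$, using the true offsets.

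*Step I. Away from the intersection of the walls.* Let $J_0$ be an integer larger than the constant in Lemma B.1(S2). Consider a subinterval on which $M(t)\ge K'\delta$, where $K'\ge2$ is chosen below.

Divide it into *stages*. At the start of a stage, choose $\omega\in\mathcal H$ with $|\omega|=M$. End the stage when $|\omega|=M/2$ for the first time, or at the end of the subinterval. This wall is far throughout the stage. By induction, each stage splits into at most $N_{H-1}$ intervals that are $K_{H-1}$-regular.

Suppose that $J_0$ stages are completed, and round their union. Wall values change by at most $C_1\delta$, where $C_1$ depends on $J_0N_{H-1}$ and $K_{H-1}$ but not on $K'$. Choose $K'$ large compared with $C_1$. Then $M>0$ on the polygon, and each ratio $|\omega|/M$ at the ends of the stages changes by at most $1/8$ under rounding. We obtain $J_0$ arcs on each of which a ratio changes by at least $1/4$. This contradicts Lemma B.1(S2).

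The subinterval therefore splits into at most $J_0N_{H-1}$ regular intervals.

*Step II. Excursions are small.* Suppose in addition that $M(t)=K'\delta$ at both ends of the subinterval. Round the partition from Step I. By (5), $\rho$ is at most a constant times $\delta$ at both ends of the polygon. By Lemma B.1(S1), the same holds along the whole polygon. Hence $M(t)\le K''\delta$ on the subinterval, for a constant $K''\ge K'$.

*Step III. Conclusion.* If $M>K'\delta$ throughout $I$, apply Step I. Otherwise take the first and last times at which $M\le K'\delta$. Between them, Step II gives $M\le K''\delta$, so this part of $I$ is $K''$-regular. Step I applies to the two remaining parts. We can take $N_H=2J_0N_{H-1}+1$ and $K_H=\max\{K_{H-1},K''\}$. ∎

**Proof of Theorem 4.1.** Let $D$ be the diameter of $\theta([0,T])$, and put $\delta=\max\{\delta_0,\log D\}$. Apply Proposition B.2. By (4), each $e^{-h_i}$ is always at most $\mathcal L(\theta(0))$. Summing Lemma A.2 over the intervals gives
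$$
D\le C\log\bigl(1+T\mathcal L(\theta(0))\bigr)+C\max\{\delta_0,\log D\}.
$$
Hence $D\le C\log(2+T\mathcal L(\theta(0)))$. This proves (S3) and shows that $\delta\le C\delta_T$.

Round the partition by Lemma A.3. The level of a nondegenerate side is within $O(\delta)$ of $h_{i_*}(\theta(t_{j-1}))$, so Lemma A.2 gives (S1). On a degenerate side, $\theta$ moves by $O(\delta)$. Statement (S2) is regularity applied to the preactivations. ∎

## C Proof of the Final Phase

We prove Theorem 4.2. In this appendix, constants may depend on the trajectory and the weights.

Assume that $\theta$ is unbounded. For large integers $l$, let $T_l$ be the first time at which $\|\theta\|=2^l$. On $[0,T_{l+1}]$ we use Proposition B.2 with $\delta=l$, and add $T_l$ to the partition. We round with the extra constraints $c'=0$ and $\Theta_0=0$.

With zero offsets, each side lies in its subspace $W$. On a side of index $r$ and direction $u$, we therefore have $\varphi_1=\dots=\varphi_{r-1}=0$ and $\varphi_r=\langle u,\Theta\rangle$. Put $Q=\varphi_r/\|\Theta\|$ and $\beta^2=\|u\|^2-Q^2$. On such a side,
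$$
\frac{d}{ds}\|\Theta\|=Q,\qquad\dot Q=\frac{\beta^2}{\|\Theta\|},\qquad\Bigl\|\frac{d}{ds}\frac{\Theta}{\|\Theta\|}\Bigr\|=\frac{\beta}{\|\Theta\|}. \tag{10}
$$

*Step I. The final index.* Let $r\le n+1$ be the largest integer such that $|\varphi_1|,\dots,|\varphi_{r-1}|$ are $O(l)$ on $[0,T_l]$ as $l\to\infty$. We may require these functions to vanish on the rounded polygons. Every nondegenerate side then has index at least $r$, and so $r\le n$.

Along each polygon, $\varphi_r$ starts at zero and is nondecreasing. It vanishes on the sides of index greater than $r$, so these sides come first. By (10), $Q$ is nonnegative and nondecreasing. The bounded sequence $Q_l=2^{-l}\varphi_r(\theta(T_l))$ thus satisfies
$$
Q_l\ge-Cl2^{-l},\qquad Q_{l+1}\ge Q_l-Cl2^{-l}.
$$
It converges to some $Q_\infty\ge0$.

If $Q_\infty=0$, then summing gives $Q_l\le Cl2^{-l}$. Since $\varphi_r$ is monotone on the polygon, $|\varphi_r|=O(l)$ on $[0,T_l]$. This contradicts the choice of $r$. Hence $Q_\infty>0$.

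*Step II. Convergence in direction.* Consider the part of the polygon that corresponds to $[T_l,T_{l+1}]$. All its nondegenerate sides have index $r$, and $Q=Q_\infty+o(1)$ on it. By (10), the norm increases along it, $\int ds/\|\Theta\|$ lies between two positive constants, and $\int\beta^2\,ds/\|\Theta\|\to0$.

By Cauchy–Schwarz, the length of the curve $\Theta/\|\Theta\|$ on this part tends to zero. The infimum of $\beta$ also tends to zero, so this curve approaches the finite set of directions of $\mathcal V$. By continuity, $\theta(t)/\|\theta(t)\|$ converges to one such direction $\bar\theta$. We have also shown that $\|\theta(t)\|\ge2^{l-1}$ for $t\ge T_l$ and large $l$.

*Step III. The transverse error.* Let $\mathcal H$ be the set of walls with $\langle\nabla\omega,\bar\theta\rangle=0$. Every other wall eventually has absolute value at least $\|\theta(t)\|/C$. Put $l'=\lceil\log_2l\rceil+C_0$, with $C_0$ a large integer. Then these other walls are far on $[T_{l'},T_{l+1}]$, and $\|\theta(T_{l'})\|=O(l)$.

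We claim that $[T_{l'},T_l]$ is $K$-regular with $K$ independent of $l$. This is clear if $\mathcal H$ is empty. Otherwise, partition and round $[T_{l'},T_{l+1}]$, with $T_l$ as a partition point, with $c'=0$, and with $\varphi_1=\dots=\varphi_{r-1}=0$.

We use the notation of Appendix B, where now $o=0$ and $M_0=0$. We have $\bar\theta\in E^\perp\subset W$, and the pieces realizing $\varphi_r$ have positive slope along $\bar\theta$. Every nondegenerate side therefore has index exactly $r$. By (6) and (7),
$$
\psi_r=\langle\dot z,z\rangle,\qquad\dot\psi_r=\|\dot z\|^2\ge\|\dot z\|/C .
$$
Thus $\|z\|^2$ is convex. Where $z\ne0$, the derivative $\frac{d}{ds}\|z\|=\psi_r/\|z\|$ is nondecreasing by (8).

Initially $z=O(l)$. At the vertex for $T_l$, it follows that $\psi_r\ge\|z\|/C-O(l)$. If $\|z\|\ge K_1l$ there, with $K_1$ a sufficiently large constant, then $\frac{d}{ds}\|z\|\ge1/(2C)$ from then on. The rest of the polygon has parameter length at least a constant times $2^l$. So $\|z\|$ would be at least a constant times $2^l$ at the last vertex. For large $l$ this contradicts
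$$
\Pi_E\theta(t)/\|\theta(t)\|\to\Pi_E\bar\theta=0.
$$
Hence $z=O(l)$ at the vertex for $T_l$, and by convexity at all earlier points. The walls in $\mathcal H$ are therefore $O(l)$ on $[T_{l'},T_l]$, which proves the claim.

*Step IV. The expansion.* For large $l$, the interval $[T_{l'},T_l]$ is not idle, since $\theta$ moves a distance of order $2^l$ on it. Lemma A.2 gives a vector $v\in\mathcal V\cap\mathcal C$ such that
$$
\theta(t)=v\log(1+t-T_{l'})+O(l)\qquad(T_{l'}\le t\le T_l). \tag{11}
$$
Let $\eta=\log(1+T_l-T_{l'})$, which has order $2^l$. At time $T_l$, the margins equal $\eta+O(l)$ on $A$, are $O(l)$ on $B$, and are at least $\eta-O(l)$ elsewhere. By (11), they also equal $\eta q_i(v)+O(l)$.

Since $\mathcal V$ is finite, for large $l$ we get $q_i(v)=1$ on $A$, $q_i(v)=0$ on $B$, and $q_i(v)\ge1$ elsewhere. For the same reason, $v$ is a positive multiple of $\bar\theta$. Its smallest positive margin is $1$, so $v$ does not depend on $l$. For large $t$ we have $\partial^\circ q_i(\theta(t))\subset\partial^\circ q_i(v)$. Hence $v\in\mathcal C$ gives the stated KKT condition.

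Finally, $T_l\le T_{l'}+\exp(O(2^l))$, so induction gives $\log T_l=O(2^l)$. In particular $\log T_{l'}=O(l)$, and (11) becomes $\theta(t)=v\log t+O(l)$. For $t\in[T_{l-1},T_l]$, this forces $l=O(\log\log t)$. ∎

## D Proof of the Power Laws

**Lemma D.1 (No stalling).** Let the data be strictly linearly separable through the origin. Suppose that $\epsilon>0$, or that at each time in an interval every example has a positive preactivation on some neuron. Then $\frac{d}{dt}\mathcal L\le-\mathcal L^2/C$ on that interval.

*Proof.* Choose $w^*$ with $y_i\langle w^*,x_i\rangle\ge1$ for all $i$. The inner product of $\dot\theta$ with $(\operatorname{sign}(a_k)w^*)_{k\in[m]}$ is at least $\sum_i\mathcal L_i\sum_k|a_k|\gamma_{ki}$. This is at least a constant times $\mathcal L$. Now use (4). ∎

**Lemma D.2 (Arbitrary horizons).** Assume the hypotheses of Theorem 4.3, with $p$ large, and let $T\ge p$. There are a number $R\ge0$ and a polygon $\Theta$ on $[0,\log T]$, with at most $N$ sides and velocities in $\mathcal V$, that solves (2) with $R\nu$ in place of $\nu$ and satisfies
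$$
|R-\log p|+\sup_{1\le t\le T}\|\theta(t)-\Theta(\log t)\|=O(\log\log T).
$$

*Proof.* By (1) and (4), $\frac{d}{dt}(1/\mathcal L)\le C$. Also $\mathcal L(\theta(0))$ has order one. Together with the assumed upper bound on the loss, this gives
$$
\varphi_1(\theta(t))=\log(1+t)+O(1). \tag{12}
$$
Partition $[0,T^2]$ by Proposition B.2, with $\delta=O(\log\log T)$.

On a regular interval $[t_0,t_1]$ with $B\ne\emptyset$, the function $\varphi_1$ varies by $O(\delta)$. By (12), $\log(1+t_1)\le h_{i_*}(\theta(t_0))+O(\delta)$. Lemma A.2(S2) then gives $s(t_1)=O(\delta)$.

We can therefore round with $s'_j=0$ on these intervals, with $\Theta_0=0$, and with $c'=R\nu$. Here $R\ge0$ is one more unknown in Hoffman's bound, with true value $\log p$.

Every nondegenerate side now has $B=\emptyset$. Parametrized by $\varphi_1$, the polygon solves the sweeping process and is $C$-Lipschitz. By (12), a point of the polygon within $O(\delta)$ of $\theta(t)$ has parameter $\log(1+t)+O(\delta)$. This gives the estimate. It also shows that the final parameter exceeds $\log T$ when $p$ is large. ∎

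**Proof of Theorem 4.3.** Apply Lemma D.2 with $T=p^{2\tau_*}$. For large $p$, we have $R=\log p+O(\log\log p)>0$. By homogeneity, $Y(\tau)=\Theta(R\tau)/R$ solves (2) on $[0,\tau_*]$. Since $\Theta$ is Lipschitz and starts at zero, $(\log p)Y(\tau)=\Theta(\tau\log p)+O(\log\log p)$. ∎

## E Proof of the Explicit Dynamics

We prove Theorem 4.5. Almost surely, no initial preactivation is zero.

All inner products of inputs are positive. So a positive neuron outside $\mathcal K_+$ never becomes active on a positive example, and its norm is nonincreasing. Likewise, a negative neuron that is inactive on $x_-$ stays inactive, and its norm is nonincreasing from then on. In particular, $\mathcal L\to0$ requires both $\mathcal K_+$ and $\mathcal K_-$ to be nonempty. In Steps I–V we assume only this nonemptiness.

We use the following observation twice. Suppose that two neurons have the same $a_k$ and are both active on all examples of their own label. Then their distance is nonincreasing. Indeed, the contributions of those examples to the two velocities cancel, and the remaining contributions cannot increase the distance because $\partial^\circ\sigma$ is monotone.

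*Step I. Positive neurons.* We have $\mathcal L\le ne$ and $\|\dot b_k\|\le a\mathcal L$. Hence
$$
|q_i(\theta(t))|\le\kappa_1\kappa_2+ne\kappa_2^2t,
$$
which is at most $1$ until $t_0=1/(2ne\kappa_2^2)$.

For $p\ge2e^2/\varrho$, every preactivation of a neuron in $\mathcal K_+$ increases on $[0,t_0]$ at rate at least $a(\varrho/e-e/p)\ge a\varrho/(2e)$. Since $\kappa_1\kappa_2<\varrho/(4ne^2)$, all of them are positive at $t_0$. For any fixed $t_1$, the same argument shows that they keep increasing until $t_1$ when $p$ is large enough.

As long as these neurons remain active on all positive examples, they stay within $O(1)$ of each other. Lemma D.1 also gives $\mathcal L\le C/t$, because $\mathcal K_-\neq\emptyset$. Thus $q_i\ge\log t-C$ for $i<n$, and so
$$
\langle b_k(t),x_i\rangle\ge\frac{\log t}{am_+}-C\qquad(k\in\mathcal K_+,\ i<n).
$$
Choose $t_1$ so that the right side is positive for $t\ge t_1$. Then these activations are never lost, and $\mathcal L\le C/t$ for all time.

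*Step II. Negative neurons.* The negative neurons that are still active on $x_-$ stay within $O(1)$ of each other. Suppose that one of them, $k$, becomes inactive at a time $t_2$. If $t_2\le t_0$, it is clearly bounded, so let $t_2>t_0$. For $l\in\mathcal K_+$ and almost every $t\in(t_0,t_2)$,
$$
\frac{d}{dt}\langle b_k+b_l,x_-\rangle=a\mathcal L_n(1-\gamma_{ln})+a\sum_{i<n}\mathcal L_i(1-\gamma_{ki})\langle x_i,x_-\rangle\ge0 .
$$
Hence $\langle b_l(t),x_-\rangle\le\langle b_l(t_2),x_-\rangle$ on this interval.

At time $t_2$, the negative neurons contribute $O(1)$ to $q_n$. So $q_n(\theta(t))\ge q_n(\theta(t_2))-C$ on $[t_0,t_2]$, and
$$
\mathcal L_n(\theta(t))\le C\mathcal L_n(\theta(t_2))\le C/t_2 .
$$
Since $\frac{d}{dt}\|b_k\|\le a\mathcal L_n$, the neuron is $O(1)$ up to $t_2$, and hence forever. Thus all neurons outside $\mathcal K_+\cup\mathcal K_-$ are bounded.

*Step III. The polygon for (3).* Equip $\mathbb R^{2d}$ with the squared norm $\|w_+\|^2+\|w_-\|^2/\alpha$. Every velocity problem is feasible, using $(w^*,-w^*)$ with $w^*$ from Lemma D.1.

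Along a side, the constraints with positive multipliers stay tight, and they determine the same minimizer. A newly tight constraint excludes that minimizer. So the speed strictly increases at each corner. There are finitely many sets of tight constraints, and therefore finitely many sides. Call this polygon $w(\tau)$, and call its last velocity $\dot w_\infty$.

For $R\ge0$, replace $\tau-1$ in (3) by $\tau-R$. By a *solution* we mean a feasible Lipschitz curve from $0$ whose velocity is almost everywhere a nonnegative combination of the gradients of the tight constraints. Any two solutions $w^1,w^2$ satisfy $\langle\dot w^1,w^2-w^1\rangle\ge0$, and symmetrically. Their distance is thus nonincreasing, so the solution is unique.

For $R>0$, the solution is $Rw(\tau/R)$. For $R=0$, it is $\tau\dot w_\infty$, because every left side in (3) grows at rate at least $1$ on the last side. This expression is continuous and piecewise linear in $(R,\tau)$, with finitely many pieces. It is therefore Lipschitz in $R$, uniformly in $\tau$.

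*Step IV. Proof of (S1).* Apply Lemma D.2 to the trajectory from time $t_0$ onward. This shift changes $\log t$ by $O(1)$. By Steps I and II, we may impose three more conditions in the rounding:

- neurons outside $\mathcal K_+\cup\mathcal K_-$ vanish;
- all neurons in $\mathcal K_\pm$ equal a common vector $\tilde w_\pm/(am_\pm)$;
- these neurons have nonnegative preactivations on the examples of their own label.

By Lemma A.3(S3), their gates on those examples equal $1$. On the rounded polygon,
$$
q_i=\min\{\langle\tilde w_+,x_i\rangle,\ \langle\tilde w_+-\tilde w_-,x_i\rangle\}\qquad(i<n),
$$
and similarly for $q_n$. So the constraints of the sweeping process are those of Step III.

Average Definition 3.1(ii) over $\mathcal K_+$ and over $\mathcal K_-$. If $\bar\gamma_i$ is the average gate of $\mathcal K_-$ on $x_i$, then example $i<n$ contributes
$$
a^2m_+\mu_i\bigl[(1-\bar\gamma_i)(x_i,0)+\bar\gamma_i(x_i,-\alpha x_i)\bigr]
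$$
to the velocity of $(\tilde w_+,\tilde w_-)$. The two vectors are the gradients of its two constraints in our norm. Each has a positive coefficient only if its constraint is tight. The same holds for $x_-$.

Thus $(\tilde w_+,\tilde w_-)$ is the unique solution from Step III, with $R=\log p+O(\log\log T)$. Take $T=p+t$ and use the Lipschitz dependence on $R$. Since $\alpha$ has finitely many possible values, this proves (S1).

*Step V. Proof of (S2).* The first side is $(\tau\hat w,0)$. The vector $\hat w$ is a nonnegative combination of positive examples, so $\langle\hat w,x_-\rangle>0$. The side ends at $\tau_1=1/(1+\langle\hat w,x_-\rangle)$.

Whenever both constraints of $x_-$ are slack, the velocity is a nonnegative combination of the vectors $(x_i,0)$ and $(x_i,-\alpha x_i)$. Their left sides are then nonincreasing, so the smaller slack decreases. This slack is zero at $\tau_1$ and hence stays zero. The margin of $x_-$ on the polygon is therefore $\max\{-\tau\langle\hat w,x_-\rangle,\ \tau-1\}$, which gives (S2).

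*Step VI. Probability of success.* Put $\chi=\max_{i<n}\langle x_i,x_-\rangle$ and $\chi_+=\min_{i,j<n}\langle x_i,x_j\rangle$, and assume $\chi^2\le\chi_+$.

By separability, each negative neuron independently has a fixed positive probability of satisfying $\langle b(0),x_-\rangle>0>\langle b(0),x_i\rangle$ for all $i<n$. For such a neuron, write
$$
b(t)=b(0)+\beta_-(t)x_--\sum_{i<n}\beta_i(t)x_i,
$$
where the coefficients start at zero and are nondecreasing.

The sum $\sum_i\beta_i$ can grow only while $\langle b,x_j\rangle\ge0$ for some $j<n$, and this requires $\chi_+\sum_i\beta_i\le\chi\beta_-$. That inequality therefore holds at all times. Consequently,
$$
\langle b(t),x_-\rangle\ge\langle b(0),x_-\rangle+\beta_-(t)\,(1-\chi^2/\chi_+)>0 ,
$$
so the neuron belongs to $\mathcal K_-$.

Each positive neuron belongs to $\mathcal K_+$ with probability at least $1/2$. Both sets are thus nonempty with probability at least $1-2e^{-\Omega(m)}$, and Step I then gives $\mathcal L\to0$. ∎
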